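# Optimal Local Convergence Rates for Piecewise Linear-Quadratic Convex-Composite Optimization with Convex Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods for minimizing $f(x)=h(c(x))$, with $h$ convex piecewise linear-quadratic and $c$ smooth, that linearize $c$ and add a positive semidefinite quadratic term. When $h$ has curvature, the Hessian of the Lagrangian can be indefinite on the critical cone at a strong minimizer, so no such term approximates it. We determine how fast these methods can nevertheless converge. Quadratic convergence is possible if a single critical direction has positive Lagrangian curvature for every multiplier. Superlinear convergence is impossible if every critical direction has negative curvature for some multiplier. For a unique multiplier we obtain a necessary and sufficient condition. On partly smooth problems the best linear rate is the maximum, the geometric mean, or the minimum of an explicit list of numbers, according to whether the matrices are constant, prescribed in advance, or unrestricted. We also give a quasi-Newton method with strongly convex subproblems that converges R-superlinearly when the reduced Hessian is indefinite. The rate theorems extend to nondegenerate, strictly complementary second-order cone and semidefinite programs.

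## 1. Introduction

We study how fast a sequence of convex subproblems can solve the *convex-composite* problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=h(c(x)). \tag{$\mathbf P$}
$$
Here $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex and piecewise linear-quadratic (PLQ), and $c:\mathbb R^n\to\mathbb R^m$ is smooth. Nonlinear programming (NLP), minimax problems, nonlinear least squares and Huber regression all have this form. The Gauss–Newton, prox-linear [12], Newton and quasi-Newton methods obtain $x^{k+1}$ from
$$
\underset{z\in\mathbb R^n}{\text{minimize}}\quad h\big(c(x^k)+\nabla c(x^k)[z-x^k]\big)+\tfrac12\langle z-x^k,B_k[z-x^k]\rangle, \tag{$\mathbf Q_k$}
$$
and differ only in the symmetric matrix $B_k$. Newton's method uses the Hessian of the Lagrangian. Most other methods keep $B_k\succeq0$, so that the subproblem is convex.

Extending results for piecewise linear $h$ [3, 7], Burke and Engle [6] proved that second-order sufficiency and uniqueness of the multiplier make the KKT mapping strongly metrically subregular. They deduced superlinear convergence under a Dennis–Moré condition, which asks $B_k$ to approximate the Hessian along the steps. Sarabi [17] showed that a projected form of this condition characterizes primal superlinear convergence of a convergent primal-dual sequence. Hang and Sarabi [9] treat nonunique multipliers by modifying the subproblem. None of these results says whether positive semidefinite matrices can produce fast convergence.

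Under the classical hypotheses of NLP they can [14], because the Hessian is positive on critical directions. Quadratic pieces change the situation. Part of the growth of $f$ now comes from $h$, and the Hessian may have negative curvature on the critical cone. Burke and Engle point out that the Newton subproblem may be unbounded below. For a globally Lipschitz $h$, such as the Huber loss, $\mathbf Q_k$ is unbounded below whenever $B_k$ has a negative eigenvalue. This leads to our question:

*What is the best local rate of convergence that bounded positive semidefinite matrices $B_k$ can produce?*

The closest earlier work is that of Diehl, Jarre and Vogelbusch [8]. They gave a conic program on which convex subproblems lose superlinear convergence, with the curvature of the cone in the role played here by the quadratic pieces. Exact linear rates for particular convex models are surveyed in [13]. We know of no characterization of the problems on which this loss occurs, or of the best rate over all choices of matrices.

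Let $D$ be the critical cone at a solution, $M$ the multiplier set, and $H(y)$ the Hessian of the Lagrangian. Second-order sufficiency asks that for *every* nonzero $d\in D$, *some* $y\in M$ make $\langle d,H(y)d\rangle$ plus the curvature of $h$ positive. We show that fast convergence is governed by the condition obtained by switching both quantifiers and deleting the curvature of $h$. The relevant number is
$$
\lambda:=\max_{d\in D,\ |d|=1}\ \min_{y\in M}\ \langle d,H(y)d\rangle. \tag{1.1}
$$
If $\lambda<0$, convergence is at best linear from an open cone of starting points. If $\lambda>0$, uniformly positive definite matrices give Q-quadratic convergence from every nearby point, however many directions of negative curvature there are. Neither statement requires strict complementarity or a unique multiplier. The second construction uses knowledge of the solution, and its purpose is to show that the obstruction $\lambda<0$ is sharp.

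In the partly smooth setting of [6] we compute the optimal rates exactly. We also show that a fixed cycle of positive definite matrices gives multistep quadratic convergence as soon as the reduced Hessian has one positive eigenvalue. This yields a quasi-Newton method that uses only first derivatives of $c$. Two ideas here come from control theory: the distinction between prescribed and state-dependent switching [11, 18], and the use of rotations to equalize contraction factors [1]. Our subproblems supply only symmetric iteration matrices, and we assemble rotations from them by a theorem of Ballantine [2].

Section 2 fixes notation, and Section 3 describes the subproblems to second order. Section 4 decides when superlinear convergence is possible. Section 5 contains the optimal rates and the quasi-Newton method. Section 6 treats conic problems.

## 2. Notation

### 2.1. Preliminaries

We follow [6, 16]. The Euclidean and operator norms are written $|\cdot|$, the closed unit ball is $\mathbb B$, and $N(c\,|\,C)$ is the normal cone to $C$ at $c$. Inequalities between matrices refer to the semidefinite order on symmetric matrices. The letter $C$ also denotes a constant that may change from line to line. Unless stated otherwise, such constants and those in $O(\cdot)$ depend only on the problem.

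### 2.2. PLQ Functions

A proper function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Let $h$ be convex PLQ and $\bar c\in\operatorname{dom}h$. We use the following facts about the one-sided directional derivatives $h'$ and $h''$ [16, Propositions 10.21, 12.30 and 13.9].

The function $h''(\bar c;\cdot)$ is nonnegative and continuous on the tangent cone to $\operatorname{dom}h$ at $\bar c$. It is a quadratic form on each of finitely many polyhedral cones covering that cone. For all small $a$,
$$
h(\bar c+a)=h(\bar c)+h'(\bar c;a)+\tfrac12h''(\bar c;a), \tag{2.1}
$$
where both sides are $+\infty$ off the tangent cone. Finally, $\operatorname{gph}\partial h$ is a finite union of polyhedra.

## 3. Second-Order Structure of the Subproblems

Translate the solution to $\bar x=0$. Put $\bar c:=c(0)$, $J:=\nabla c(0)$, $H(y):=\sum_iy_i\nabla^2c_i(0)$, and
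$$
M:=\operatorname{Null}(J^\top)\cap\partial h(\bar c),\qquad D:=\{d\mid h'(\bar c;Jd)\le0\}.
$$
For $d\in D$ define
$$
q(d):=h''(\bar c;Jd),\qquad \mu^+(d):=\max_{y\in M}\langle d,H(y)d\rangle,\qquad \mu^-(d):=\min_{y\in M}\langle d,H(y)d\rangle .
$$
The following hypotheses are in force in Sections 3–5.

**Assumption 1.**

(a) $h$ is convex PLQ, $c$ is $\mathcal C^3$-smooth, and $\bar c\in\operatorname{dom}h$.

(b) The basic constraint qualification (BCQ) holds: $\operatorname{Null}(J^\top)\cap N(\bar c\,|\operatorname{dom}h)=\{0\}$.

(c) $M\ne\emptyset$, and $q(d)+\mu^+(d)>0$ for all $d\in D\setminus\{0\}$.

Condition (c) is the second-order sufficient condition of [6, Theorem 4.3]. The set $M$ is compact, and $D$ is a closed convex cone on which $h'(\bar c;J\,\cdot)$ vanishes. By (2.1), $q$ is convex on $D$. It is also nonnegative, positively homogeneous of degree two, and Lipschitz on bounded sets.

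Let $\varphi$ equal $\frac12q$ on $D$ and $+\infty$ elsewhere. Then $\operatorname{gph}\partial\varphi$ is a closed cone, and $\partial\varphi(z)\neq\emptyset$ for $z\in D$. Applying the subgradient inequality at the points $tz$ and $td$, $t>0$, gives
$$
\langle\zeta,z\rangle=q(z),\qquad \langle\zeta,d\rangle\le\sqrt{q(z)q(d)}\qquad\text{for }\zeta\in\partial\varphi(z),\ d\in D. \tag{3.1}
$$

**Definition 3.1 (Steps).** Put $\ell_x(z):=c(x)+\nabla c(x)[z-x]$ and $m_x:=h\circ\ell_x$. For $B\succeq0$, a point $z$ is a *step from $x$ with matrix $B$* if it minimizes $m_x(z)+\frac12\langle z-x,B[z-x]\rangle$. Equivalently, $B[x-z]\in\partial m_x(z)$.

We first record the consequences of the constraint qualification.

**Lemma 3.1.** *Let $x$ be near $0$.*

*(a) There is $z_x=O(|x|^2)$ with $m_x(z_x)\le f(0)+C|x|^2$, and $m_x(z)\ge f(0)-C|x|(|x|+|z|)$ for all $z$. If $\beta^{-1}I\preceq B\preceq\beta I$, there is a unique step $z$ from $x$, and $|z|\le C_\beta|x|$.*

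*(b) For $z$ near $0$, every $\xi\in\partial m_x(z)$ equals $\nabla c(x)^\top y$ for some $y\in\partial h(\ell_x(z))$. These $y$ stay bounded as $(x,z)\to0$ with $\xi$ bounded.*

*Proof.* (a) BCQ is Robinson's constraint qualification for the system $(\ell_0(z),\alpha)\in\operatorname{epi}h$ at $(0,f(0))$. Since $\ell_x(0)=\bar c+O(|x|^2)$, Robinson's stability theorem [4, Theorem 2.87] provides $z_x$. For the lower bound, fix $\bar y\in M$. Then $m_x(z)\ge f(0)+\langle\bar y,\ell_x(z)-\bar c\rangle$ and $\nabla c(x)^\top\bar y=O(|x|)$. The bound on the step follows by comparing its objective value with that of $z_x$.

(b) Suppose $(x^i,z^i)\to0$, $y^i\in\partial h(\ell_{x^i}(z^i))$, $|y^i|\to\infty$, and $\nabla c(x^i)^\top y^i$ is bounded. Dividing the subgradient inequality by $|y^i|$ shows that any cluster point of $y^i/|y^i|$ violates BCQ. The same argument with unit normals to $\operatorname{dom}h$ shows that $h\circ\ell_x$ satisfies BCQ at $z$ for small $(x,z)$. Hence the chain rule [16, Theorem 10.6] applies. ∎

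The next lemma is the only further place where the PLQ structure is needed. It is proved in the Appendix. We state it with quadratic error terms so that it also covers Section 6.

**Lemma 3.2.** *(a) Let $y\in\partial h(\bar c+Jz+w)$, with $\tau:=|z|+|w|+|J^\top y|$ small. Then there are $\hat y\in M$, $\hat z\in D$ and $\zeta\in\partial\varphi(\hat z)$ such that $\hat y$ maximizes $\langle\cdot,w\rangle$ over $M$ and*
$$
|y-\hat y|\le C\tau,\qquad |z-\hat z|+|J^\top y-\zeta|\le C(|w|+\tau^2).
$$
*(b) For $\hat y\in M$ and small $p\in D$, there are $w_p=O(|p|^2)$ and $y_p\in\partial h(\bar c+Jp+w_p)$ with $|y_p-\hat y|\le C|p|$.*

**Lemma 3.3.** *Let $y\in\partial h(\ell_x(z))$ and $\xi=\nabla c(x)^\top y$, with $\tau:=|x|+|z|+|\xi|$ small. Then there are $\hat y\in M$, $\hat z\in D$ and $\zeta\in\partial\varphi(\hat z)$ such that*
$$
y=\hat y+O(\tau),\qquad z=\hat z+O(\tau^2),\qquad \xi=\zeta+H(\hat y)x+O(\tau^2), \tag{3.2}
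$$
$$
\langle H(\hat y)x,2z-x\rangle\ge\max_{y'\in M}\langle H(y')x,2z-x\rangle-C\tau^3. \tag{3.3}
$$

*Proof.* By Lemma 3.1(b), $y$ is bounded. Taylor's formula gives $\ell_x(z)=\bar c+Jz+w$, where
$$
w=\tfrac12\nabla^2c(0)[x,2z-x]+O(\tau^3),\qquad \xi=J^\top y+H(y)x+O(\tau^2).
$$
In particular $J^\top y=O(\tau)$. Now apply Lemma 3.2(a). ∎

**Definition 3.2 (Limit steps).** A triple $(u,v,B)$ with $v\in D$ and $B\succeq0$ is a *limit step* if there are $y\in M$ and $\zeta\in\partial\varphi(v)$ such that
$$
B[u-v]=\zeta+H(y)u,\qquad y\in\operatorname*{argmax}_{y'\in M}\langle H(y')u,2v-u\rangle. \tag{3.4}
$$

Limit steps form a closed set. Rescaling (3.2) and (3.3) and passing to a subsequence gives the following.

**Corollary 3.1.** *Let $z^i$ be a step from $x^i$ with matrix $B^i$. If $t_i\searrow0$ and $(x^i/t_i,z^i/t_i,B^i)\to(u,v,B)$, then $(u,v,B)$ is a limit step.*

**Remark 1.** Take $v=\theta u$ in (3.4). For $\theta>\frac12$ the subproblem selects a multiplier of greatest curvature along $u$, as the second-order conditions do. For $\theta<\frac12$ it selects one of least curvature. This is the source of the minimum in (1.1).

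We end the section by showing that $m_x$ has small subgradients near every small critical vector.

**Lemma 3.4.** *Let $s>0$ be small, $|x|\le2s$, $p\in D$, $|p|\le s$ and $s\le t\le1$. Let $z$ minimize $m_x(z)+|z-p|^2/(2t)$. Then $\xi:=(p-z)/t\in\partial m_x(z)$ satisfies $|\xi|\le Cs$.*

*Proof.* Comparison with $z_x$ gives $z=O(s)$, so $\xi$ is bounded. By Lemma 3.1(b), $\xi=\nabla c(x)^\top y$ with $y$ bounded and $y\in\partial h(\bar c+Jz+w)$, where $w=O(s^2)$. Take any $\hat y\in M$, and let $w_p,y_p$ be as in Lemma 3.2(b). By monotonicity of $\partial h$,
$$
0\le\langle y-y_p,\,-tJ\xi+w-w_p\rangle .
$$
Since $J^\top y=\xi+O(s)$, $J^\top y_p=O(s)$ and $s^2/t\le s$, it follows that
$$
|\xi|^2\le Cs\,(|\xi|+|y-y_p|). \tag{3.5}
$$
Hence $\xi=O(\sqrt s)$, and Lemma 3.3 applies. It allows us to choose $\hat y$ with $|y-\hat y|\le C(s+|\xi|)$. For this choice, (3.5) becomes $|\xi|^2\le Cs(|\xi|+s)$. ∎

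## 4. Superlinear Convergence with Convex Subproblems

If $D=\{0\}$, Lemmas 3.1 and 3.3 show that $B_k=I$ already gives quadratic convergence. We therefore assume $D\ne\{0\}$. The first lemma turns a bound on limit steps into a bound on whole trajectories.

**Lemma 4.1.** *Let $\beta,\rho>0$. Suppose that $|v|>\rho$ for every limit step $(u,v,B)$ with $u\in D$, $|u|=1$ and $B\preceq\beta I$. Then there are $\delta,\epsilon>0$ with the following property. If a sequence of steps with $B_k\preceq\beta I$ stays in $\epsilon\mathbb B$, and $\operatorname{dist}(x^0,D)\le\delta|x^0|$, then $|x^{k+1}|\ge\rho|x^k|$ for all $k$.*

*Proof.* By Corollary 3.1 and compactness, there is $\delta>0$ such that $|z|\ge\rho|x|$ for every such step from a point with $|x|\le\delta$ and $\operatorname{dist}(x,D)\le\delta|x|$. For these steps the quantity $\tau$ in Lemma 3.3 is at most $(1+\beta)(1+1/\rho)|z|$. Hence $\operatorname{dist}(z,D)\le C\tau^2\le\delta|z|$ whenever $|z|\le\epsilon$, for a sufficiently small $\epsilon\le\delta$. The claim follows by induction. ∎

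To construct steps, suppose that $\xi\in\partial m_x(z)$ and that $d:=x-z$ satisfies $\langle\xi,d\rangle>0$. The BFGS update of the identity,
$$
B=I-\frac{dd^\top}{|d|^2}+\frac{\xi\xi^\top}{\langle\xi,d\rangle}, \tag{4.1}
$$
is positive definite and satisfies $Bd=\xi$. So $z$ is the unique step from $x$ with this matrix. Moreover, $|B|\le1+|\xi|^2/\langle\xi,d\rangle$ and $\det B=\langle\xi,d\rangle/|d|^2$. Thus, if $\xi$ and $d$ are $O(s)$ and $\langle\xi,d\rangle\ge\kappa s^2$, then $\beta^{-1}I\preceq B\preceq\beta I$ with $\beta$ independent of $s$.

**Lemma 4.2.** *There is $C_1\ge1$ with the following property. Let $u,u'\in D$ be unit vectors, $0<\theta<1$ and $0<\delta\le\frac12$. Let $s>0$ be small, and suppose that*
$$
|x-su|\le\delta s,\qquad |u'-u|\le\delta,\qquad s\le\delta\theta .
$$
*Then there are $z$ and $\xi\in\partial m_x(z)$ with $|z-\theta su'|\le C_1s^2$, $|\xi|\le C_1s$, and*
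$$
\langle\xi,x-z\rangle\ge s^2\big[(1-\theta)\big(\theta q(u)+\mu^-(u)\big)-C_1\delta\big]. \tag{4.2}
$$
*If $\theta\ge\frac34$, then (4.2) holds with $\mu^+$ in place of $\mu^-$.*

*Proof.* Lemma 3.4 with $t=s$ and $p=\theta su'$ gives $z$, $\xi$ and the first two bounds. Take $\hat y,\hat z,\zeta$ from Lemma 3.3. Then
$$
\zeta=O(s),\qquad \frac{\hat z}{\theta s}=u+O(\delta),\qquad x-z=(1-\theta)su+O(\delta s).
$$
By (3.1), $\langle\zeta,u\rangle=q(\hat z)/(\theta s)+O(\delta s)=\theta s\,q(u)+O(\delta s)$. Together with (3.2), this gives
$$
\langle\xi,x-z\rangle=s^2(1-\theta)\big(\theta q(u)+\langle u,H(\hat y)u\rangle\big)+O(\delta s^2),
$$
which proves (4.2). For every $y'\in M$ we also have
$$
\langle H(y')x,2z-x\rangle=(2\theta-1)s^2\langle u,H(y')u\rangle+O(\delta s^2).
$$
If $\theta\ge\frac34$, then (3.3) yields $\langle u,H(\hat y)u\rangle\ge\mu^+(u)-C\delta$. ∎

Short steps thus see the curvature that Assumption 1(c) makes positive. They can be used to turn the error toward any critical direction.

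**Lemma 4.3.** *Let $u\in D$ be a unit vector. There are $\beta,C,N$ such that, from every $x^0$ near $0$, one can take steps with $\beta^{-1}I\preceq B_k\preceq\beta I$ satisfying*
$$
|x^{k+1}|\le C|x^k|\ \text{ for all }k,\qquad |x^{k+1}|\le C|x^k|^2\ \text{ for all but at most }N\text{ indices }k. \tag{4.3}
$$
*These steps either continue forever or end at a point $x$ with $|x-su'|\le Cs^2$, where $0<s\le C|x^0|$ and $u'\in\{u,-u\}\cap D$.*

*Proof.* By Assumption 1(c), there are $\theta\in[\frac34,1)$ and $\kappa>0$ with $(1-\theta)(\theta q+\mu^+)\ge2\kappa$ on the unit vectors of $D$. Fix $\delta\le\frac12$ with $C_1\delta\le\kappa$.

Begin with $B_k=I$. By Lemmas 3.1 and 3.3, $|x^{k+1}|\le C_0|x^k|$ and $\operatorname{dist}(x^{k+1},D)\le C_0|x^k|^2$ for some $C_0$. Continue as long as $|x^{k+1}|\le(2C_0/\delta)|x^k|^2$. If this ever fails, the new point $x$ satisfies $\operatorname{dist}(x,D)<\frac\delta2|x|$. Write its projection onto $D$ as $s_0u_0$ with $|u_0|=1$. Then $|x-s_0u_0|\le\delta s_0$.

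If $u_0=-u$, put $u'=-u$. Otherwise put $u'=u$, and note that the shorter great-circle arc from $u_0$ to $u$ lies in $D$. In both cases there are unit vectors $u_0,\dots,u_L=u'$ in $D$ with $L=\lceil\pi/\delta\rceil$ and $|u_{j+1}-u_j|\le\delta$.

Put $s_j:=\theta^js_0$. Apply Lemma 4.2, in its version with $\mu^+$, successively to $(u_j,u_{j+1},s_j)$. Each application gives $\langle\xi,x-z\rangle\ge\kappa s_j^2$, so (4.1) provides the matrix. It also gives $|z-s_{j+1}u_{j+1}|\le C_1s_j^2\le\delta s_{j+1}$, so the next application is allowed. After $L$ steps we reach the required point, and (4.3) holds with $N=L+1$. ∎

We can now show that the sign of $\lambda$ decides the question.

**Theorem 4.1.** *Let Assumption 1 hold, and let $\lambda$ be given by (1.1).*

*(a) Suppose $\lambda>0$. Then there are $\beta,C,N$ such that every $x^0$ near $0$ starts an infinite sequence of steps with $\beta^{-1}I\preceq B_k\preceq\beta I$ satisfying (4.3). In particular, the iterates converge Q-quadratically.*

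*(b) Suppose $\lambda<0$. Let $\Lambda$ bound $|H(y)|$ on $M$ and $q$ on the unit vectors of $D$. For every $\beta$ there are $\delta,\epsilon>0$ such that each sequence of steps in $\epsilon\mathbb B$ with $0\preceq B_k\preceq\beta I$ and $\operatorname{dist}(x^0,D)\le\delta|x^0|$ satisfies*
$$
|x^{k+1}|\ge\frac{|\lambda|}{7\Lambda}\,|x^k|\qquad\text{for all }k .
$$

*Proof.* (a) Let $u$ attain the maximum in (1.1), and apply Lemma 4.3. If its steps continue forever, we are done. Otherwise, since $\mu^-$ is even, we may assume $u'=u$.

Fix $\delta\le\frac12$ with $C_1\delta\le\lambda/4$. The current point satisfies $|x-su|\le\delta s$. Apply Lemma 4.2 with $u'=u$ and $\theta=C_1s/\delta$, which is at most $\frac12$ for small $s$. Then $\langle\xi,x-z\rangle\ge\lambda s^2/4$, so (4.1) makes $z$ a step with a uniformly bounded, uniformly positive definite matrix. With $s^+:=C_1s^2/\delta$ we have $|z-s^+u|\le\delta s^+$. The construction therefore repeats indefinitely. Since $s/2\le|x|\le2s$ at each stage, (4.3) holds.

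(b) Let $(u,v,B)$ be a limit step with $u\in D$ and $|u|=1$. The second relation in (3.4) gives
$$
\langle u,H(y)u\rangle\le\mu^-(u)+4\Lambda|v|\le\lambda+4\Lambda|v| .
$$
The first relation and (3.1) then give
$$
0\le\langle B[u-v],u-v\rangle=\langle\zeta,u\rangle-q(v)+\langle H(y)u,u-v\rangle\le\lambda+6\Lambda|v| .
$$
So $|v|\ge|\lambda|/(6\Lambda)$, and Lemma 4.1 applies. ∎

**Remark 2.** The steps in (a) deliberately miss the solution. Each leaves a second-order error along $u$, which dominates the other errors and keeps the next step in a direction of positive curvature.

When the multiplier is unique, Assumption 1 is the setting of the subregularity theorem [6, Theorem 5.1]. There the case $\lambda=0$ can also be decided.

**Theorem 4.2.** *Let Assumption 1 hold with $M=\{\bar y\}$ and $D\ne\{0\}$, and put $H:=H(\bar y)$. The following are equivalent.*

*(a) There is $\beta$ such that, for every $\epsilon>0$, each $x^0$ sufficiently near $0$ starts a sequence of steps in $\epsilon\mathbb B$ with $0\preceq B_k\preceq\beta I$ that converges to $0$ Q-superlinearly.*

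*(b) Statement (a) holds with R-superlinear convergence.*

*(c) Some $u\in D\setminus\{0\}$ satisfies $\langle u,Hu\rangle>0$ or $Hu\perp D$.*

*Proof.* Clearly (a) implies (b).

[(b) ⇒ (c)] Suppose (c) fails, so that $\langle d,Hd\rangle\le0$ on $D$. We claim that there is no limit step $(u,0,B)$ with $u\in D$ and $|u|=1$. For such a step, (3.1) gives $\langle\zeta,d\rangle\le0$ for all $d\in D$. Hence
$$
0\le\langle u,Bu\rangle=\langle\zeta,u\rangle+\langle u,Hu\rangle\le0 .
$$
Thus $Bu=0$ and $\langle u,Hu\rangle=0$. The first equality gives $Hu=-\zeta$, so $\langle Hu,d\rangle\ge0$ on $D$. The second shows that $u$ maximizes $\langle d,Hd\rangle$ over $D$, so $\langle Hu,d\rangle\le0$ on $D$. Therefore $Hu\perp D$, a contradiction.

By compactness, for each $\beta$ the hypothesis of Lemma 4.1 holds with some $\rho>0$. This rules out (b).

[(c) ⇒ (a)] By Theorem 4.1(a), we need only consider a unit vector $u\in D$ with $Hu\perp D$. Apply Lemma 4.3. If its steps end, we may replace $u$ by $u'$ and assume that
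$$
|x-su|\le s^{7/5}. \tag{4.4}
$$
Note that $q(u)>0$ by Assumption 1(c). Put $\theta:=s^{1/3}$. Take $z,\xi$ from Lemma 3.4 with $p=\theta su$ and $t=s/\theta$, and then $\hat z,\zeta$ from Lemma 3.3.

Since $Hu\perp D$, the vector $\zeta':=\zeta+sHu$ belongs to $\partial\varphi(\hat z)$, and $\xi=\zeta'+O(s^{7/5})$. Fix $\zeta_u\in\partial\varphi(u)$, so that $\theta s\zeta_u\in\partial\varphi(p)$. By monotonicity,
$$
0\ge\Big\langle\zeta'-\theta s\zeta_u,\frac{p-\hat z}{t}\Big\rangle=\big\langle\xi+O(\theta s),\,\xi+O(\theta s)\big\rangle .
$$
Hence $\xi=O(\theta s)$ and $z-p=-t\xi=O(s^2)$. As $s\to0$, both $\hat z/(\theta s)$ and $(x-z)/s$ tend to $u$, and $\xi-\zeta'=o(\theta s)$. So (3.1) gives
$$
\langle\xi,x-z\rangle=\theta s^2\big(q(u)+o(1)\big)>0 .
$$
The matrix (4.1) is therefore positive definite, with norm at most $1+O(\theta)$. With $s^+:=s^{4/3}$ we have $|z-s^+u|=O((s^+)^{3/2})$, so (4.4) holds again. Repeating the construction gives convergence of Q-order $4/3$. ∎

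**Example 1.** With several multipliers, second-order data cannot decide the case $\lambda=0$. The functions $\max\{x^2,x^4\}$ and $\max\{x^2,-x^4\}$, with $h=\max$, have the same such data at $0$, and $\lambda=0$. For the first, $B=4x^2$ gives the step $z=0$. For the second, every step lies between $x$ and the minimizer $x(1+3x^2)/(2+4x^2)$ of $m_x$. Hence $|z|\ge|x|/2$.

## 5. Optimal Rates for Partly Smooth Problems

Throughout this section we add the following hypothesis.

**Assumption 2.** $M=\{\bar y\}$, the cone $D$ is a subspace of dimension $r\ge1$, and $q$ is a quadratic form on $D$.

This holds in both the partly smooth and the smooth settings of [6, Section 7]. Write $H:=H(\bar y)$. By Assumption 1(c), there is a matrix $Z$ whose columns form a basis of $D$ and satisfy
$$
q(Z\alpha)=\langle\alpha,\Gamma\alpha\rangle,\qquad Z^\top HZ=I-\Gamma,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r),
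$$
with $0\le\gamma_1\le\dots\le\gamma_r$. Define
$$
\rho_i:=1-\frac1{\max\{1,\gamma_i\}},\qquad\text{so that}\qquad 0\le\rho_1\le\dots\le\rho_r<1 .
$$
The nonzero $\rho_i$ correspond to the negative eigenvalues of $H$ on $D$. All the $\rho_i$ vanish when $h$ is piecewise linear.

**Definition 5.1 (Attainable factors).** A number $\rho\in(0,1)$ is *attainable* if there are $\beta,C$ such that every $x^0$ near $0$ starts a sequence of steps with $0\preceq B_k\preceq\beta I$ and $|x^k|\le C\rho^k|x^0|$. It is attainable *by a schedule* if the $B_k$ can be chosen independently of $x^0$. It is attainable *by a constant matrix* if they can also be chosen independently of $k$.

Let $\mathcal E:=\{I-W^{-1}\mid W\succ\Gamma\}$. Since inversion reverses the semidefinite order, $\mathcal E$ contains every $E$ with $\operatorname{diag}(\rho_i)\prec E\prec I$. The next lemma identifies $\mathcal E$ as the set of available iteration matrices.

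**Lemma 5.1.** *For $B\succ0$, put $W:=\Gamma+Z^\top BZ$ and $L_B:=ZW^{-1}Z^\top(B-H)$. The step from $x$ is $L_Bx+O(|x|^2)$, uniformly for $B$ in a compact set of positive definite matrices. The range of $L_B$ lies in $D$, and $L_BZ=Z(I-W^{-1})$. Every $W\succ\Gamma$ arises in this way, from*
$$
B=Y^\top(W-\Gamma)Y+I-ZY,\qquad Y:=(Z^\top Z)^{-1}Z^\top. \tag{5.1}
$$

*Proof.* Apply Lemmas 3.1(a) and 3.3 with $\xi=B[x-z]$, and write $\hat z=Z\alpha$. Then $Z^\top\zeta=\Gamma\alpha$. Multiplying the last relation in (3.2) by $Z^\top$ gives $W\alpha=Z^\top(B-H)x+O(|x|^2)$. The formula for $L_BZ$ follows from $Z^\top(B-H)Z=W-I$. In (5.1), $YZ=I$ and $I-ZY$ is the orthogonal projection onto $D^\perp$. So $B\succ0$ and $Z^\top BZ=W-\Gamma$. ∎

The members of $\mathcal E$ are symmetric, but their products can rotate. Call $R$ an *exchange* if it acts as a quarter turn in each of several disjoint coordinate planes and fixes the other coordinates.

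**Lemma 5.2.** *For every exchange $R$ there is $\sigma'\in(0,1)$ such that $\sigma'R$ is a product of at most $C_2/(1-\rho_r)$ members of $\mathcal E$. Here $C_2$ is an absolute constant.*

*Proof.* By Ballantine's theorem [2], every real square matrix with positive determinant is a product of five symmetric positive definite matrices. Apply this to the planar quarter turn and take direct sums. We obtain $R=R_1\cdots R_5$ with $e^{-a}I\preceq R_i\preceq e^aI$, for an absolute constant $a>0$.

Put $\eta:=1-\rho_r$, $\sigma:=1-\eta/2$ and $j:=\lceil4a/\eta\rceil$. The eigenvalues of $\sigma R_i^{1/j}$ lie in $[\sigma e^{-\eta/4},\sigma e^{\eta/4}]\subset(\rho_r,1)$, so this matrix belongs to $\mathcal E$. Taking $j$ copies of each gives the product $\sigma^{5j}R$. ∎

**Theorem 5.1.** *Under Assumptions 1 and 2, the infimum of the attainable factors is*
$$
\begin{cases}
\rho_r&\text{for constant matrices,}\\
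(\rho_1\rho_2\cdots\rho_r)^{1/r}&\text{for schedules,}\\
\rho_1&\text{without restriction.}
\end{cases}
$$
*The infima are unchanged if the matrices must be positive definite and the schedules periodic.*

*Proof. Lower bounds.* Let $\rho$ be attainable. Start at $x^0=tZ\alpha_0$ and let $t\searrow0$. Along a diagonal subsequence, $B_k$ and $x^k/t$ converge for every $k$. By Corollary 3.1, the limit of $x^k/t$ has the form $Z\alpha_k$. Multiplying (3.4) by $Z^\top$ gives
$$
W_k(\alpha_k-\alpha_{k+1})=\alpha_k,\qquad W_k\succeq\Gamma,\qquad |\alpha_k|\le C\rho^k|\alpha_0| .
$$
For a schedule, the $W_k$ do not depend on $\alpha_0$. For a constant matrix, they all equal a single $W$.

The last two lower bounds are trivial if $\rho_1=0$. If $\rho_1>0$, then $\alpha_{k+1}=E_k\alpha_k$, where $E_k:=I-W_k^{-1}\succeq\operatorname{diag}(\rho_i)$. Hence $|\alpha_k|\ge\rho_1^k|\alpha_0|$, and $\rho\ge\rho_1$. For a schedule,
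$$
(\rho_1\cdots\rho_r)^k\le\det(E_{k-1}\cdots E_0)\le(C\rho^k)^r\qquad\text{for all }k,
$$
which gives the geometric mean.

For a constant matrix we may assume $\rho_r>0$. Let $\alpha_0$ be an eigenvector of $W$ for its largest eigenvalue $\omega\ge\gamma_r>1$. Then $\langle\alpha_0,\alpha_k\rangle=(1-1/\omega)^k|\alpha_0|^2$, so $\rho\ge\rho_r$.

*Upper bounds.* Given $E_1,\dots,E_N\in\mathcal E$, repeat the corresponding matrices (5.1) periodically. By Lemma 5.1, the map over one period has a derivative at $0$ with the same spectral radius as $E_N\cdots E_1$. So $\rho$ is attainable whenever $\rho^N$ exceeds this radius. The choice $N=1$ and $E_1=\sigma I$, with $\sigma\searrow\rho_r$, settles the constant case.

For schedules, let $E:=\operatorname{diag}(\rho_i+\epsilon)\in\mathcal E$. A product of $r-1$ exchanges gives a signed cyclic permutation matrix $\Pi$. By Lemma 5.2, some $\sigma'\Pi$ with $\sigma'\le1$ is a product of a fixed number $N_0$ of members of $\mathcal E$. For every $j$,
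$$
(\Pi E^j)^r=\pm(\det E)^jI .
$$
Thus $\sigma'\Pi E^j$ is a product of $j+N_0$ members of $\mathcal E$ with spectral radius at most $(\det E)^{j/r}$. Let $j\to\infty$ and then $\epsilon\searrow0$.

Finally, let $\theta\in(\rho_1,1)$, and let $u$ be the normalized first column of $Z$. Then $\theta q(u)+\langle u,Hu\rangle>0$, and the same holds for $-u$. Apply Lemma 4.3. If its steps end, continue with Lemma 4.2 and (4.1), keeping $\theta$ and the direction fixed and taking $\delta$ small. Each further step multiplies $s$ by $\theta$. Together with (4.3), this shows that $\theta$ is attainable. ∎

**Remark 3.** The lower bound $\rho_r$ holds, by the same proof, whenever $B_k$ is a continuous function of the primal-dual iterate $(x^k,y^k)$. Indeed, with $y^0=\bar y$, Lemma 3.3 shows that $(x^k,y^k)\to(0,\bar y)$ as $t\searrow0$. This covers the Gauss–Newton method and the projection of the Hessian onto the positive semidefinite cone.

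Let $\nu$ be the number of positive eigenvalues of $H$ on $D$, which is the number of $\gamma_i<1$. When $\nu\ge1$, a finite cycle removes the entire first-order error. For fixed $\rho_r$, the shortest such cycle has length of order $r/\nu$.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and consider steps with fixed positive definite matrices $B_0,\dots,B_{N-1}$.*

*(a) If $|x^N|=o(|x^0|)$ as $x^0\to0$, then $N\nu\ge r$.*

*(b) If $\nu\ge1$, there are such matrices with $|x^N|=O(|x^0|^2)$ and*
$$
N\le\frac{C_3}{1-\rho_r}\cdot\frac r\nu ,
$$
*where $C_3$ is an absolute constant.*

*Proof.* (a) Let $E_j=I-W_j^{-1}$ correspond to $B_j$. By Lemma 5.1, $E_{N-1}\cdots E_0=0$. Since $W_j\succ\Gamma$, at most $\nu$ eigenvalues of $W_j$ are less than or equal to $1$. So $\dim\operatorname{Null}(E_j)\le\nu$, and $r\le N\nu$.

(b) Fix $\sigma\in(\rho_r,1)$. The matrix $E_*:=\operatorname{diag}(0,\dots,0,\sigma,\dots,\sigma)$, with $\nu$ zeros, belongs to $\mathcal E$. Split the last $r-\nu$ coordinates into $\lceil r/\nu\rceil-1$ blocks of size at most $\nu$.

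Apply $E_*$ once, which annihilates the leading $\nu$ coordinates. Then, for each block in turn, exchange it with leading coordinates by Lemma 5.2 and apply $E_*$ again. This annihilates the block and keeps all previously annihilated coordinates zero. The resulting product $E_{N-1}\cdots E_1$ is zero.

Precede these steps by any $B_0\succ0$. Since $L_{B_0}$ maps into $D$, we have $L_{B_{N-1}}\cdots L_{B_0}=0$, and Lemma 5.1 gives the quadratic estimate. The bound on $N$ follows from Lemma 5.2. ∎

**Example 2.** Let $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-\frac12$ otherwise. Let $h(c)=\sum_{i=0}^n\psi(c_i)$ be the Huber loss, and put
$$
c_0(x)=2+\tfrac12\sum_{i=1}^n\eta_ix_i^2,\qquad c_i(x)=x_i,\qquad \eta_i>-1 .
$$
Then $D=\mathbb R^n$, $q(d)=|d|^2$ and $H=\operatorname{diag}(\eta_i)$. Up to order, the $\rho_i$ are the numbers $\max\{0,-\eta_i\}$. For $\eta=(-0.9,-0.1)$, the three optimal factors are $0.9$, $0.3$ and $0.1$.

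For $\eta=(-\frac14,2)$, the Newton subproblem is unbounded below, and no constant matrix beats the factor $\frac14$. Near $0$ the step is $(I+B)^{-1}(B-H)x$. Consider
$$
B_\pm=\begin{pmatrix}3/4&\pm2\\ \pm2&6\end{pmatrix}\succ0 .
$$
The step with $B_+$ lands on the line spanned by $(2,1)$, which is the null space of $B_--H$. So these two strongly convex subproblems reach the solution from every nearby point.

### 5.1. Application: a quasi-Newton method with strongly convex subproblems

The cycle of Theorem 5.2 does not require exact knowledge of $H$. In the setting of [6, Section 7],
$$
D=\operatorname{Null}(A^\top J),\qquad q(d)=\langle Jd,QJd\rangle,
$$
and $A^\top J$ has full row rank. The matrices $A$ and $Q$ are read from the polyhedra active at $\bar c$, and $A$ is empty in the smooth case.

For $x$ near $0$ and symmetric $K$ near $H$, put $G(x):=\nabla c(x)^\top Q\nabla c(x)$. Let $Z(x,K)$ be a basis of $\operatorname{Null}(A^\top\nabla c(x))$ that is orthonormal for $G(x)+K$ and continuous in $(x,K)$. Projecting a fixed basis and applying the Gram–Schmidt process gives one. Put $\Gamma(x,K):=Z(x,K)^\top G(x)Z(x,K)$.

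If $\nu\ge1$, the proof of Theorem 5.2(b), after an orthogonal change of coordinates, gives matrices with
$$
W_0,\dots,W_{N-1}\succ\Gamma(0,H),\qquad (I-W_{N-1}^{-1})\cdots(I-W_1^{-1})=0. \tag{5.2}
$$
The inequalities are strict and the identity does not involve the problem, so an estimate of $\Gamma(0,H)$ suffices to choose them.

Iteration $k$ of the method is as follows.

1. Form $B_k$ by (5.1), using $W_{k\bmod N}$, $Z(x^k,K_k)$ and $\Gamma(x^k,K_k)$.
2. Solve $\mathbf Q_k$ for $x^{k+1}$ and its multiplier $y^{k+1}$.
3. Put $d^k:=x^{k+1}-x^k$ and $g^k:=[\nabla c(x^{k+1})-\nabla c(x^k)]^\top y^{k+1}$. Let $K_{k+1}$ be the Powell symmetric Broyden update, that is, the symmetric matrix nearest to $K_k$ in the Frobenius norm with $K_{k+1}d^k=g^k$.

**Corollary 5.1.** *Suppose $H$ has a positive eigenvalue on $D$. If $(x^0,K_0)$ is near $(0,H)$, then the $B_k$ are uniformly positive definite, $x^k\to0$, and $|x^{(i+1)N}|=o(|x^{iN}|)$. In particular, the convergence is R-superlinear.*

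*Proof.* While $(x^k,K_k)$ stays near $(0,H)$, the $B_k$ lie in a compact set of positive definite matrices. By Lemma 5.1 and (5.2), each cycle then at least halves $|x^k|$. Lemmas 3.1 and 3.3 give $|x^{k+1}|+|y^{k+1}-\bar y|=O(|x^k|)$, so $g^k=Hd^k+O(|x^k||d^k|)$.

We next use the bounded deterioration argument of [5]. Put $X_k:=K_k-H$, and let $\Pi_k$ be the orthogonal projection onto $(d^k)^\perp$. The update satisfies
$$
X_{k+1}=\Pi_kX_k\Pi_k+O(|x^k|),
$$
and $X\mapsto\Pi_kX\Pi_k$ is an orthogonal projection for the Frobenius norm. Since $\sum_k|x^k|=O(|x^0|)$, induction shows that $(x^k,K_k)$ always stays near $(0,H)$. The Pythagorean identity then gives $\sum_k\|X_k-\Pi_kX_k\Pi_k\|_F^2<\infty$. Consequently,
$$
K_{k+1}-K_k\to0,\qquad (K_k-H)d^k=o(|d^k|). \tag{5.3}
$$

Let $k\to\infty$ through multiples of $N$ with $x^k\neq0$, along any subsequence on which $K_k\to K$ and $x^{k+j}/|x^k|\to u_j$ for $0\le j\le N$. It suffices to show that $u_N=0$. Write $Z=Z(0,K)$ and $S:=\Gamma(0,K)+Z^\top HZ$. Then $S\succ0$ and $I-S=Z^\top(K-H)Z$.

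By Corollary 3.1, $u_j=Z\alpha_j$ for $j\ge1$. For $1\le j<N$, relations (3.4) and (5.3) give
$$
W_j(\alpha_j-\alpha_{j+1})=S\alpha_j,\qquad (I-S)(\alpha_{j+1}-\alpha_j)=0 .
$$
Hence $S\alpha_{j+1}=(I-W_j^{-1})S\alpha_j$, and (5.2) gives $\alpha_N=0$. ∎

## 6. Conic Problems

We finish by allowing curved cones in place of quadratic pieces. Assumptions 1 and 2 are replaced by the following.

**Assumption 3.**

(a) $h$ is closed, proper and convex, $c$ is $\mathcal C^3$-smooth, $\bar y\in M$, and $\operatorname{prox}_h$ is $\mathcal C^2$-smooth near $\bar c+\bar y$. Its Jacobian $T$ at that point is symmetric, with $0\preceq T\preceq I$. Put $U:=\operatorname{Ran}T$, and let $Q$ equal $T^{-1}-I$ on $U$ and $0$ on $U^\perp$.

(b) $\operatorname{Null}(J^\top)\cap U^\perp=\{0\}$.

(c) With $D:=\{d\mid Jd\in U\}$ and $q(d):=\langle Jd,QJd\rangle$, the form $q(d)+\langle d,H(\bar y)d\rangle$ is positive definite on $D\neq\{0\}$.

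Suppose $h(t,X)$ is $t$ plus the indicator of a product of second-order and semidefinite cones. Then the smoothness of $\operatorname{prox}_h$ follows from strict complementarity, and (b) is constraint nondegeneracy. Condition (c) is the usual second-order sufficient condition, with $q$ as its curvature term [4].

**Theorem 6.1.** *The conclusions of Theorems 4.1, 4.2, 5.1 and 5.2 hold under Assumption 3.*

*Proof.* The properties of $D$ and $q$ used above are clear. It remains to verify that $M=\{\bar y\}$, which implies BCQ, and to prove Lemma 3.2.

Near $(\bar c,\bar y)$, the points $(\bar c+a,y)$ of $\operatorname{gph}\partial h$ are parametrized by $v=a+y-\bar y$. They satisfy
$$
a=Tv+O(|v|^2),\qquad y-\bar y=QTv+v^\perp+O(|v|^2), \tag{6.1}
$$
where $v^\perp$ is the projection of $v$ onto $U^\perp$. By (b), the linear map $v\mapsto(Tv,J^\top[QTv+v^\perp])$ is injective. So $|v|\le C(|a|+|J^\top y|)$ for small $v$. Thus $\bar y$ is isolated in the convex set $M$, and $M=\{\bar y\}$.

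In Lemma 3.2(a), the argument of Lemma 3.1(b) shows that $y$ is bounded. Closedness of $\operatorname{gph}\partial h$ then gives $y\to\bar y$ as $\tau\to0$. Hence (6.1) applies with $a=Jz+w$, and $v=O(\tau)$. It follows that $\operatorname{dist}(Jz,U)=O(|w|+\tau^2)$, so the projection $\hat z$ of $z$ onto $D$ satisfies $z-\hat z=O(|w|+\tau^2)$. Take $\hat y=\bar y$ and $\zeta=J^\top[QJ\hat z+v^\perp]$. Then $\zeta\in\partial\varphi(\hat z)$ because $J^\top v^\perp\perp D$, and (6.1) gives the bound on $J^\top y-\zeta$.

For Lemma 3.2(b), take $v=(I+Q)Jp$ in (6.1), so that $Tv=Jp$. ∎

**Example 3.** The loss of superlinear convergence described in [8] is seen in minimizing $-x_1^2-(x_2-1)^2$ over the unit disc, with the disc kept exactly in the subproblems. At the solution $(0,-1)$ we have $r=1$, $q(d)=4|d|^2$ and $H=-2I$. All three optimal factors therefore equal $\frac12$. By Theorem 6.1, under Assumption 3 such a loss is unavoidable exactly when the reduced Hessian is negative definite.

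## Appendix

*Proof of Lemma 3.2.* (a) We first prove the following claim. If $y\in\partial h(\bar c+a)$ and $|a|+|J^\top y|$ is small, then there is $\hat y\in M$ with
$$
|y-\hat y|\le C(|a|+|J^\top y|),\qquad h'(\bar c;a)=\langle\hat y,a\rangle. \tag{A.1}
$$
Write $\operatorname{gph}\partial h$ as a finite union of polyhedra. The image of each under $(c',y')\mapsto(c'-\bar c,J^\top y')$ is closed. So, when $|a|+|J^\top y|$ is small, any of these polyhedra that contains $(\bar c+a,y)$ also meets $\{\bar c\}\times M$. Hoffman's error bound [10] gives a point $(\bar c,\hat y)$ of this intersection satisfying the inequality in (A.1).

By convexity of the polyhedron, $y_t:=\hat y+t(y-\hat y)\in\partial h(\bar c+ta)$ for $0\le t\le1$. Hence
$$
t\langle\hat y,a\rangle\le h(\bar c+ta)-h(\bar c)\le t\langle y_t,a\rangle .
$$
Dividing by $t$ and letting $t\searrow0$ proves the claim.

Apply the claim with $a=Jz+w$. For every $y'\in M$,
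$$
\langle y',w\rangle=\langle y',a\rangle\le h'(\bar c;a)=\langle\hat y,w\rangle ,
$$
so $\hat y$ has the required properties.

The graph of the mapping $\Sigma(w):=\{(z,y)\mid y\in\partial h(\bar c+Jz+w)\}$ is a finite union of polyhedra. By Robinson's theorem [15], $\Sigma(w)\subset\Sigma(0)+C|w|\mathbb B$ for small $w$. Choose $(\hat z,\tilde y)\in\Sigma(0)$ within $C|w|$ of $(z,y)$. The claim, applied to $(J\hat z,\tilde y)$, gives $h'(\bar c;J\hat z)=0$, so $\hat z\in D$.

The vector $\zeta:=J^\top\tilde y$ is a subgradient at $\hat z$ of $d\mapsto h(\bar c+Jd)$. By (2.1), this function equals $h(\bar c)+\varphi(d)$ for small $d\in D$. Since $\varphi$ is convex, $\zeta\in\partial\varphi(\hat z)$.

(b) Take $w_p=0$ and put $a:=Jp$, so that $h'(\bar c;a)=0=\langle\hat y,a\rangle$. Let $a'$ be near $a$ with $\bar c+a'\in\operatorname{dom}h$. By (2.1) and the inequality $h'(\bar c;a')\ge\langle\hat y,a'\rangle$,
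$$
h(\bar c+a')-h(\bar c+a)-\langle\hat y,a'-a\rangle\ge\tfrac12\big[h''(\bar c;a')-h''(\bar c;a)\big]\ge-C\max\{|a|,|a'|\}\,|a'-a| .
$$
The last inequality holds because $h''(\bar c;\cdot)$ is continuous and piecewise a quadratic form along the segment from $a$ to $a'$. Thus all directional derivatives of the convex function
$$
c'\mapsto h(c')-\langle\hat y,c'\rangle+C|a|\,|c'-\bar c-a|
$$
at $\bar c+a$ are nonnegative, and this point minimizes it. The sum rule gives $y_p\in\partial h(\bar c+a)$ with $|y_p-\hat y|\le C|a|$. ∎
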